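\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{\LARGE\bf Tracking of admissible and non-admissible curves for bracket-generating systems by one bounded periodic feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study curve tracking for driftless control-affine systems that satisfy the Lie algebra rank condition uniformly, with brackets of length at most $s$. The vector fields are smooth with bounded derivatives or, if $s=2$, of class $C^2$ with bounded Lie derivatives. For every amplitude $U$ we construct one static time-periodic feedback bounded by $U$. It uses only the current state and the current point of the curve, and is continuously differentiable wherever these differ. For some constant $\kappa>0$, the following holds for initial states in a fixed tube around the curve. An admissible curve generated by inputs bounded by $\kappa U$ is reached in finite time and then followed exactly. For any other curve, the sub-Riemannian tracking error after a finite transient is at most a constant times the least uniform error attainable with inputs bounded by $\kappa U$ and full knowledge of the curve, provided that this least error is small. In particular, a small non-admissible velocity component of size $H$ causes an error $O((H/U)^{1/(s-1)})$, and this exponent is sharp.
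\end{abstract}

\section{INTRODUCTION}
The object of this paper is the driftless system
\begin{equation}\label{Sigma}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in D\subseteq\R^n,\quad u\in\R^m,
\end{equation}
with $D$ open, whose state has to follow a reference curve $\gamma(t)$. The curve is called admissible if it is a trajectory of~\eqref{Sigma}. Even admissible curves are difficult to treat all at once. Liz\'arraga~\cite{Liz} found an obstruction to universal stabilizers, that is, to continuous feedback laws which keep every admissible reference invariant and make it asymptotically stable. General designs therefore aim at practical stabilization. The transverse function method of Morin and Samson~\cite{MS03} achieves it for controllable systems by a dynamic feedback that uses the reference velocity. For certain systems and persistently exciting admissible references, this method also gives asymptotic convergence~\cite{MS09}. Sliding modes have been used for particular systems, such as the nonholonomic integrator~\cite{BD}.

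Our starting point is the theorem of Grushkovskaya and Zuyev~\cite[Theorem~1]{GZ19}. It assumes that the fields $f_i$ and their first brackets span $\R^n$, and that $\|\dot\gamma\|\le\nu$. It provides an oscillating feedback $u=h(t,x,\gamma)$ with a gain $\alpha$ whose sampled solutions approach the tube of radius $\rho>\nu/\alpha$ around $\gamma$ exponentially. This radius is determined by the whole velocity of the curve, so it does not vanish for admissible curves. The approach was later extended to partial stabilization along a curve~\cite{GVZ}. For equilibria, it now covers brackets of any length~\cite{GZ24}, classical solutions~\cite{ZG25}, and practical hyperexponential convergence~\cite{GHZ}; see also~\cite{Sut}. The cost of approximating a known curve by open-loop controls is the subject of complexity theory in motion planning~\cite{JP,MP}.

We improve the theorem of~\cite{GZ19} in three respects. First, one bounded feedback, with no radius $\rho$ among its parameters, follows all admissible curves exactly after a finite time, provided that their inputs do not exceed a fixed fraction $\kappa$ of the control bound. It needs neither $\dot\gamma$ nor any excitation condition. Second, for each curve that can be followed closely with that fraction of the control bound, the same feedback attains the best such error up to a constant factor. Third, brackets of any length and singular points are allowed, and sampling is not needed. To our knowledge, neither of the first two properties was known for general systems, even with first brackets only. The feedback is discontinuous on the set $x=\gamma$, so there is no conflict with~\cite{Liz}. For periodic feedback this discontinuity is unavoidable (Remark~\ref{rem}).

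The construction draws on three known ideas: damping along a periodic motion that returns to its starting point, due to Coron~\cite{Cor92} and Pomet~\cite{Pom92}; the scaling maps of Nagel, Stein and Wainger~\cite{NSW}, in the uniform version of~\cite{Str,SS}; and the use of successive control laws on time intervals that accumulate at a point, as in~\cite{CN,Mar}. What we add is a damping law that is uniform over all scales, and a schedule that combines infinitely many scales into a bounded static feedback which tolerates a moving target.

This section continues with the definitions and the problem statement. Section~2 gives the feedback, the main theorem and its consequences, and Section~3 contains examples. The theorem is proved in the Appendix.

\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean norm, $B_R(p)$ for the open ball, $B_R=B_R(0)$, and $\R^+=[0,\infty)$. The derivative along $f$ is denoted by $L_f$, and $[f,g]=L_fg-L_gf$. For a word $I=(i_1,\dots,i_l)$ of length $|I|=l\ge1$, put
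$$
f_I=[f_{i_1},[f_{i_2},\dots,[f_{i_{l-1}},f_{i_l}]\dots]].
$$
The fields $L_{f_{i_1}}\cdots L_{f_{i_{l-1}}}f_{i_l}$ are called Lie derivatives of length $l$; for $l=1$ these are the $f_i$. Each $f_I$ is an integer combination of Lie derivatives of length $|I|$.

The sub-Riemannian distance $d(x,p)$ is the infimum of the length $\int\|u\|\,dt$ over all trajectories of~\eqref{Sigma} in $D$ from $x$ to $p$. Our fields will be bounded, so $\|x-p\|\le{\rm const}\cdot d(x,p)$. Thus every upper bound for $d$ also bounds the Euclidean error.

Let $D_R=\{p:\overline{B_R(p)}\subset D\}$. A \emph{reference} is a measurable map $\gamma:\R^+\to D_R$.

\begin{definition}
Let $h:\R\times D\times D_R\to\R^m$ satisfy $\|h\|\le1$, and let $U>0$, $\zeta\ge0$. A \emph{$\zeta$-solution} is a trajectory $x:\R^+\to D$ of~\eqref{Sigma} with a measurable input such that $\|u\|\le U$ and
\begin{equation}\label{loop}
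u(t)=U\,h(Ut,x(t),\gamma(t))
\end{equation}
for almost all $t$ with $d(x(t),\gamma(t))>\zeta$. A \emph{solution} is a $0$-solution.
\end{definition}
A solution therefore satisfies the closed-loop equation in the usual sense whenever $x\ne\gamma$. On the set $x=\gamma$ the input is left free, as in sliding mode control. Our estimates hold for every choice of it.

\subsection{The excess of a curve}
\begin{definition}
The \emph{excess} of a reference $\gamma$ over the speed $\nu$ is
$$
E_\nu(\gamma)=\sup_{0\le t\le t'}\big(d(\gamma(t),\gamma(t'))-\nu(t'-t)\big).
$$
The \emph{best tracking error} $e_\nu^*(\gamma)$ is the infimum of $\sup_{t\ge0}d(y(t),\gamma(t))$ over all trajectories $y$ of~\eqref{Sigma} with $\|u\|\le\nu$ and any initial point.
\end{definition}
Such trajectories satisfy $d(y(t),y(t'))\le\nu|t-t'|$, so the triangle inequality gives
\begin{equation}\label{lower}
0\le E_\nu(\gamma)\le2e^*_\nu(\gamma).
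\end{equation}

\subsection{Problem statement}
\begin{problem}
Find one feedback of the form~\eqref{loop} whose tracking error, after a finite transient, is bounded by a constant multiple of the excess of the reference, for all references with small excess.
\end{problem}
We assume that, for some $s\ge2$ and $\mu>0$,
\begin{equation}\label{rank}
\sum_{|I|\le s}\big(\lambda^\top f_I(x)\big)^2\ge\mu^{-2}\|\lambda\|^2\qquad\text{for all }x\in D,\ \lambda\in\R^n,
\end{equation}
and that one of the following conditions holds:
\begin{itemize}
\item[(A)] $s=2$, $f_i\in C^2(D)$, and the Lie derivatives of length at most $3$ are bounded in $D$;
\item[(B)] $f_i\in C^\infty(D)$, and each partial derivative of $f_i$ of order $\ge0$ is bounded in $D$.
\end{itemize}
The hypotheses of~\cite[Theorem~1]{GZ19} imply~\eqref{rank} and (A). Every smooth bracket-generating system satisfies~\eqref{rank} and (B) on relatively compact open sets. The Jacobians of the $f_i$ are bounded in case (A) as well: apply~\eqref{rank} to their rows and use the boundedness of $L_{f_I}f_i$ for $|I|\le2$.

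\section{MAIN RESULTS}
\subsection{Control design}
Fix $0<\delta<R$ and put $\delta_1=(\delta+R)/2$. The feedback is a sum of terms $h_k$, where $h_k$ acts when the error is comparable to $r_k=r_0Q^{-k}$. The positive parameters $r_0,c,\theta,\sigma,K$ and the integers $Q,J,N$ are chosen in the Appendix.

\emph{Dither signal.} For $v:\R\to\R^m$ and a word $w=(j_1,\dots,j_l)$, let
$$
S_w(\tau)=\int_{0<\tau_1<\dots<\tau_l<\tau}v_{j_1}(\tau_1)\cdots v_{j_l}(\tau_l)\,d\tau_1\cdots d\tau_l,\qquad S_\emptyset=1.
$$
We fix smooth $1$-periodic functions $v$ and $\beta\ge0$, vanishing near the integers, such that:
\begin{itemize}
\item[(D1)] on $[0,1]$, $v$ is a concatenation of inputs, each followed by its reversal, which retraces the trajectory;
\item[(D2)] the functions $S_w$, $0\le|w|\le s-1$, are linearly independent in $L^2([0,1],\beta\,d\tau)$.
\end{itemize}
To obtain them, regard $\sum_wS_wX_{j_1}\cdots X_{j_l}$ as an element of the free associative algebra on $X_1,\dots,X_m$, truncated above degree $s-1$. Inputs that use one channel at a time produce all products $e^{t_1X_{j_1}}\cdots e^{t_lX_{j_l}}$. These span the algebra, because their mixed derivatives at $t=0$ are the monomials. Choose a basis among these products. Run each corresponding input forward and backward with a smooth parametrization inside $[\frac14,\frac34]$, and take $\beta>0$ on this interval.

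\emph{Lyapunov functions.} Let $0<r\le1$. In case (A), put
$$
G_r=r^2\sum_{i=1}^mf_if_i^\top+r^4\,{\rm Id},\qquad V^r(x,p)=(x-p)^\top G_r(p)^{-1}(x-p).
$$
In case (B), put $G_r=\sum_{|I|\le s}r^{2|I|}f_If_I^\top$, and let $V^r(x,p)$ be the squared distance in the Riemannian metric $G_r^{-1}$ on $D$. In both cases, set
$$
V_0(x,p)=c\,\delta_1^{-2}\|x-p\|^2,\qquad V_k=V^{r_k}\quad(k\ge1).
$$

\emph{Schedule.} Let $P_k=Q^Jr_k$. The \emph{slots of level $k$} are the time intervals
$$
(t'-r_k,\;t'-r_{k+1}),\qquad t'\in P_k\Z .
$$
On a slot with left endpoint $t_0$ we use the fast time $\tau=N(t-t_0)/(r_k-r_{k+1})\in(0,N)$.

\emph{Feedback.} Let $\phi_{k,\tau}$ be the flow of $dx/d\tau=\sigma r_k\sum_iv_i(\tau)f_i(x)$ from time $0$ to time $\tau$. By (D1), it is $1$-periodic in $\tau$. Let $\chi:\R\to[0,1]$ be smooth, supported in $[\theta,c+4\theta]$, and equal to $1$ on $[2\theta,c+3\theta]$. On the slots of level $k$, the components of $h_k$ are
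\begin{equation}\label{hk}
\begin{aligned}
h_{k,i}(t,x,p)=\frac{NQ}{Q-1}\,&\chi(V_k(x,p))\Big(\sigma v_i(\tau)\\
&-\sigma^{s^2}\beta(\tau)\,r_kL_{f_i}\big[V_k(\phi_{k,\tau}^{-1}(\cdot),p)\big](x)\Big).
\end{aligned}
\end{equation}
We set $h_k=0$ outside these slots and wherever $V_k\notin[\theta,c+4\theta]$. Finally,
\begin{equation}\label{h}
h(t,x,p)=\frac1K\sum_{k=0}^\infty h_k(t/K,x,p),
\end{equation}
and $h^l$ denotes the same sum restricted to $k\le l$.

The first term in~\eqref{hk} moves the state along a small closed path. The second is a gradient descent in the frame that moves along this path. Level $k$ corrects an error of order $r_k$ in a time of order $r_k$, which is why its amplitude does not grow with $k$.

\subsection{Stability analysis}
Throughout, $e(t)=d(x(t),\gamma(t))$.

\begin{theorem}\label{main}
Assume~\eqref{rank} and either (A) or (B), and let $0<\delta<R$. There are parameters in~\eqref{hk}--\eqref{h} and constants $\kappa,E_0,C,P>0$, depending only on the system, $\delta$ and $R$, with the following properties.

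\emph{1)} The function $h$ is $P$-periodic in $t$, satisfies $\|h\|\le1$, and is $C^1$ on $\{x\ne p\}$ ($C^\infty$ in case (B)). The functions $h^l$ have the same period and bound, have this regularity everywhere, and agree with $h$ where $d(x,p)>CQ^{-l}$.

\emph{2)} Let $U>0$, $\zeta\ge0$, a reference $\gamma$, and a point $x^0$ satisfy
$$
E:=E_{\kappa U}(\gamma)+\zeta\le E_0,\qquad\|x^0-\gamma(0)\|\le\delta .
$$
Then $\zeta$-solutions with $x(0)=x^0$ exist, and each of them satisfies
\begin{equation}\label{est}
\begin{aligned}
e(t)&\le C\,(e(0)+E)&&\text{for all }t\ge0,\\
e(t)&\le CE&&\text{for all }t\ge Ce(0)/U .
\end{aligned}
\end{equation}
Moreover, $\|x(t)-\gamma(t)\|\le\delta$ at all nonnegative multiples of $P/U$.
\end{theorem}
The proof is in the Appendix. In the corollaries we keep the assumptions on the system and suppose that $\|x(0)-\gamma(0)\|\le\delta$. By Lemma~\ref{dist} below, $e(0)$ is then bounded by a constant. The first corollary follows at once from~\eqref{lower} and~\eqref{est}.

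\begin{corollary}\label{opt}
If $e^*_{\kappa U}(\gamma)\le E_0/2$, then every solution satisfies $e(t)\le2Ce^*_{\kappa U}(\gamma)$ for $t\ge Ce(0)/U$.
\end{corollary}

\begin{corollary}\label{adm}
Let the reference $\gamma$ be admissible, with an input bounded by $\kappa U$. Then every solution satisfies $e(t)\le Ce(0)$ for all $t\ge0$, and $x(t)=\gamma(t)$ for $t\ge Ce(0)/U$.

If $l_0$ is a sufficiently large constant, the non-periodic law $\tilde h(t,x,p)=h^{l_0+\lfloor t/P\rfloor}(t,x,p)$, $t\ge0$, is $C^1$ everywhere and gives $e(t)\to0$ exponentially for all such $\gamma$.
\end{corollary}
\begin{proof}
Here $E_{\kappa U}(\gamma)=0$, which gives the first part. Each term of~\eqref{h} vanishes near the multiples of $P$, so $\tilde h$ is $C^1$. Choose $l_0$ with $CQ^{-l_0}\le E_0$. From the time $jP/U$ on, a closed-loop trajectory for $\tilde h$ is a $\zeta_j$-solution for $h$, where $\zeta_j=CQ^{-l_0-j}$. By Theorem~\ref{main} with $j=0$, the error is bounded and the theorem can be applied again at each time $jP/U$. Hence $e(t)\le C\zeta_j$ for $t\ge(jP+{\rm const})/U$.
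\end{proof}

The next statement shows that only the non-admissible part of the motion contributes to the error.

\begin{corollary}\label{defect}
Let $q\in(0,1]$. There are $c_1,C_1>0$ with the following property. Suppose that the reference has the form
$$
\gamma(t)=\int_0^t\sum_{i=1}^m\bar u_i(t')f_i(\gamma(t'))\,dt'+w(t),
$$
where $\|\bar u\|\le\kappa U/2$, $\|w(t)-w(t')\|\le H|t-t'|^q$, and $H\le c_1U^q$. Then every solution satisfies
$$
e(t)\le CE_{\kappa U}(\gamma)\le C_1\,(H/U^q)^{1/(s-q)}\qquad\text{for }t\ge Ce(0)/U .
$$
\end{corollary}
\begin{proof}
We may assume $H>0$. Put $\nu=\kappa U/2$, $\ell=(H/\nu^q)^{1/(s-q)}$ and $T=\Lambda\ell/\nu$, with a constant $\Lambda\ge1$ to be chosen. Then $HT^q=\Lambda^q\ell^s$. Fix $t$, and let $y$ be the trajectory with input $\bar u$ and $y(t)=\gamma(t)$. If $\Lambda\ell$ is small, then $y$ and $\gamma$ stay in $B_{R/2}(\gamma(t))$ on $[t,t+T]$, and Gronwall's inequality gives $\|y-\gamma\|\le2\Lambda^q\ell^s$ there. By Lemma~\ref{dist}, $d(y,\gamma)\le C'\Lambda^{q/s}\ell$, with $C'\ge1$ independent of $\Lambda$.

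Take $\Lambda=(C')^2$. Since $q/s\le1/2$, we get $d(y,\gamma)\le\Lambda\ell=\nu T$. Thus $d(\gamma(t),\gamma(t'))\le2\nu T$ whenever $|t-t'|\le T$. Cutting an arbitrary interval into pieces of length $T$ and one shorter piece gives $E_{2\nu}(\gamma)\le2\Lambda\ell$. For small $c_1$, this is at most $E_0$, and Theorem~\ref{main} applies.
\end{proof}

We can now recover the conclusion of~\cite[Theorem~1]{GZ19}, in a stronger form and for the same notion of solution. A $\pi_\varepsilon$-solution for a law $u^\varepsilon(t,x,p)$ is a trajectory with $u(t)=u^\varepsilon(t,x(t_j),\gamma(t_j))$ on $[t_j,t_{j+1})$, where $t_j=j\varepsilon$.

\begin{corollary}\label{sampled}
There is $C_2>0$ with the following property. Let the reference be Lipschitz with $\|\dot\gamma\|\le\nu$, let $\rho>0$, and let $U>C_2\nu\max\{1,\rho^{1-s}\}$. For every sufficiently small $\varepsilon>0$ there is a law $u^\varepsilon$, bounded by $U$, whose $\pi_\varepsilon$-solutions satisfy $\|x(t)-\gamma(t)\|<\rho$ for all $t\ge C_2/U$.
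\end{corollary}
\begin{proof}
For $t\in[t_j,t_{j+1})$, put $u^\varepsilon(t,x,p)=Uh^l(Ut,\xi(t),p)$, where $\xi$ is the closed-loop trajectory for $h^l$ with the constant reference $p$ and $\xi(t_j)=x$. A $\pi_\varepsilon$-solution is then a closed-loop trajectory for $h^l$ and the reference $\gamma_\varepsilon(t)=\gamma(\varepsilon\lfloor t/\varepsilon\rfloor)$. In particular, it is a $CQ^{-l}$-solution for $h$. We have
$$
\|\gamma_\varepsilon-\gamma\|\le\nu\varepsilon,\qquad E_{\kappa U}(\gamma_\varepsilon)\le E_{\kappa U}(\gamma)+\kappa U\varepsilon .
$$
By Corollary~\ref{defect} with $\bar u=0$, $q=1$ and $H=\nu$, a large $C_2$ makes $E_{\kappa U}(\gamma)$ as small a multiple of $\min\{1,\rho\}$ as we wish. It remains to take $l$ large and $\varepsilon$ small, and to apply~\eqref{est}.
\end{proof}
In~\cite{GZ19}, $D=\bigcup_tB_r(\gamma(t))$ and $\rho<r$. With $\rho<\delta<R<r$, Corollary~\ref{sampled} makes the family $\{B_\rho(\gamma(t))\}_{t\ge0}$ exponentially stable in the sense of that paper, with any decay rate.

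\begin{remark}\label{rem}
{\rm No continuous law $u=h(t,x,\gamma)$ of period $P$ tracks all slow admissible curves, even asymptotically. Indeed, take $p\in D_R$ and $i$ with $f_i(p)\ne0$. Let $\gamma^\pm$ start at $p$ with $u_i=\pm\nu\cos(2\pi t/P)$ for a small $\nu>0$, the other inputs being zero. Both curves are $P$-periodic. If closed-loop trajectories converge to them, then shifting time by multiples of $P$ and passing to the limit shows that each $\gamma^\pm$ solves its own closed-loop equation. This forces $\dot\gamma^+(0)=\dot\gamma^-(0)$, a contradiction.}
\end{remark}

\section{EXAMPLES}
\subsection{Unicycle}
The system $\dot x_1=u_1\cos x_3$, $\dot x_2=u_1\sin x_3$, $\dot x_3=u_2$ satisfies~\eqref{rank} and (A) in $D=\R^3$, so $\delta$ can be chosen arbitrarily. The non-admissible part of $\dot\gamma$ is the side slip. Put
$$
H=\sup_t|\dot\gamma_1\sin\gamma_3-\dot\gamma_2\cos\gamma_3| .
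$$
If $U$ exceeds a fixed multiple of $\sup\|\dot\gamma\|$, Corollary~\ref{defect} bounds the error after the transient by $C_1H/U$. Curves without slip are followed exactly, whatever stops and reversals they contain.

For comparison, apply the law of~\cite{GZ19} to the admissible line $\gamma(t)=(t,0,0)^\top$ with $x^0=0$ and $\alpha\varepsilon<1$. Its oscillating terms vanish, and $z_j=x_1(t_j)-t_j$ obeys $z_{j+1}=(1-\alpha\varepsilon)z_j-\varepsilon$. Hence a lag $1/\alpha$ persists.

\subsection{Rear-wheel driving car}
Let $f_1=(\cos x_4,\sin x_4,0,\tan x_3)^\top$, $f_2=(0,0,1,0)^\top$, and $D=\{|x_3|<\vartheta\}$ with $\vartheta<\pi/2$. This model is treated numerically in~\cite{GZ19}. The determinant of $f_1$, $f_2$, $[f_1,f_2]$, $[f_1,[f_1,f_2]]$ has modulus $\cos^{-4}x_3$, so~\eqref{rank} and (B) hold with $s=3$. Under the conditions of Corollary~\ref{defect} with $q=1$, the error after the transient is at most $C_1\sqrt{H/U}$.

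\subsection{Sharpness of the exponent}
Consider
$$
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1^{s-1}u_2,\qquad D=\{|x_1|<2\},\quad R=1 .
$$
Conditions~\eqref{rank} and (B) hold, and for $s\ge3$ the plane $x_1=0$ is singular. Let $\gamma(t)=(0,0,Ht)^\top$. Suppose that a trajectory with $\|u\|\le U$ satisfies $\|x(t)-\gamma(t)\|\le\rho$ for all large $t$. Then $|\dot x_3|\le U\rho^{s-1}$ for large $t$, while $x_3(t)/t\to H$. Therefore $\rho\ge(H/U)^{1/(s-1)}$. Thus no control strategy improves the exponent in Corollary~\ref{defect} for $q=1$, or the order $\nu\rho^{1-s}$ of the amplitude in Corollary~\ref{sampled}, even for the Euclidean error.

\section{CONCLUSIONS AND FUTURE WORK}
Under a uniform rank condition, one bounded periodic feedback gives exact tracking of sufficiently slow admissible curves and near-optimal tracking of curves with small excess. Optimality holds up to a constant factor, in the sub-Riemannian distance, and against inputs bounded by $\kappa U$. We have not estimated $\kappa$ and $C$, and the largest possible $\kappa$ is an open question. The law~\eqref{hk} is also less explicit than the trigonometric law of~\cite{GZ19}: it involves a flow and, in case (B), a Riemannian distance. Its frequency grows without bound as the error tends to zero, so an implementation would use a truncation $h^l$. It would be useful to find a closed-form law with the same properties.

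\appendix
\section{Proof of the main result}
\subsection{Auxiliary results}
From now on, $C$ denotes constants that may change from line to line. The numbers $n,m,s$ and the signals $v,\beta$ are fixed.

We call fields $g_1,\dots,g_m\in C^s(B_{R_1})$ \emph{$M$-regular} if their Jacobians and their Lie derivatives of length at most $s+1$ are bounded by $M$, and they satisfy~\eqref{rank} in $B_{R_1}$ with $\mu=M$. We call $W\in C^2(B_{R_1}\times B_{R_1})$ an \emph{$M$-gauge} if $W$ and $\nabla_zW$ are $M$-Lipschitz in $(z,y)$ and
$$
M^{-1}\|z-y\|^2\le W(z,y)\le M\|z-y\|^2,\qquad\|\nabla_zW(z,y)\|\ge M^{-1}\|z-y\| .
$$
The first lemma is classical (cf.~\cite{NSW}). We include the argument to cover our regularity assumptions.

\begin{lemma}\label{dist}
Let the fields $g_i$ be $M$-regular in $B_{R_1}$, and let $R_2<R_1$. Any $z,z'\in B_{R_2}$ are joined in $B_{R_1}$ by a trajectory of $\dot z=\sum u_ig_i(z)$ of length at most $C\|z-z'\|^{1/s}$. Moreover, $\|g_I(z)-g_I(z')\|\le C\|z-z'\|^{1/s}$ for $|I|\le s$. Here $C=C(M,R_1,R_2)$.
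\end{lemma}
\begin{proof}
For $|I|\le s$ the derivatives $L_{g_j}g_I$ are bounded, so $g_I$ changes by $O(\ell)$ along a trajectory of length $\ell$. Hence the second claim follows from the first. By subdividing the segment $[z,z']$, we may assume that $\Delta=\|z-z'\|$ is small.

By the Volterra expansion with a remainder of order $|I|+1$, an iterated commutator of flows of duration $t$ moves $z$ to $z\pm t^{|I|}g_I(z)+O(t^{|I|+1})$, with either sign. Its length is $O(t)$. Write $z'-z=\sum a_Ig_I(z)$ with $|a_I|\le M\Delta$, and apply these motions successively with $t=|a_I|^{1/|I|}$. The total length is $O(\Delta^{1/s})$, and the endpoint is within $O(\Delta^{1+1/s})\le\Delta/2$ of $z'$. Iterating and summing the geometric series of lengths proves the claim.
\end{proof}

We use the following result on scaling maps; see~\cite[Theorems~1.3 and~4.1]{Str} and~\cite[Theorem~4.7 and Proposition~4.14]{SS}.

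\begin{lemma}[\cite{Str,SS}]\label{street}
Let $X_1,\dots,X_l$ be smooth fields that span $\R^n$ at each point of $B_R(p)$, with $\sum_j\sup\|X_j\|<R/2$ and $[X_i,X_j]=\sum_kc_{ij}^kX_k$. Suppose that the $X_j$ and $c_{ij}^k$ have bounded derivatives of every order $\ge0$. Then there is a smooth diffeomorphism $\Phi$ of a ball $B_{R_*}$ onto an open subset of $B_R(p)$, with $\Phi(0)=p$, such that the pullbacks $\Phi^*X_j$ have bounded derivatives of every order $\ge0$, and $n$ of them form a matrix within distance $1/2$ of the identity. The radius $R_*$ and these bounds depend only on $n,l,R$ and the bounds for $X_j$ and $c_{ij}^k$.
\end{lemma}

\begin{lemma}\label{charts}
Assume~\eqref{rank} and either (A) or (B). There are $r_0\in(0,1]$ and $R_*,M,c>0$ such that, for all $r\in(0,r_0]$ and $p\in D_R$, there is a smooth diffeomorphism $\Phi$ of $B_{R_*}$ onto an open subset of $B_R(p)$, with $\Phi(0)=p$, for which:
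\begin{itemize}
\item the fields $g_i=\Phi^*(rf_i)$ are $M$-regular;
\item $W(z,y)=V^r(\Phi(z),\Phi(y))$ is an $M$-gauge, smooth in case (B);
\item $V^r(x,p)\le2c$ implies $x\in\Phi(B_{R_*/2})$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Case (A).} Let $A=G_r(p)^{1/2}$ and $\Phi(z)=p+Az$. Then $\|A\|\le Cr$ and $\|A^{-1}\|\le r^{-2}$, and $\Phi(B_1)\subset B_R(p)$ for small $r_0$. The fields $g_i(z)=rA^{-1}f_i(p+Az)$ have Jacobians bounded by $Cr\|A^{-1}\|\|A\|\le C$. Their Lie derivatives of length $l=2,3$ are those of the $f_i$ multiplied by $r^lA^{-1}$, and so are bounded. Put
$$
\Gamma(z)=A^{-1}G_r(\Phi(z))A^{-1}=\sum_ig_i(z)g_i(z)^\top+r^4A^{-2}.
$$
Since $\Gamma(0)={\rm Id}$, we have $\|g_i(0)\|\le1$. Hence the $g_i$ are bounded and $\Gamma$ is Lipschitz in $B_1$, uniformly in $p$ and $r$. Thus $\frac12{\rm Id}\le\Gamma\le2\,{\rm Id}$ in a fixed ball $B_{R_*}$. Applying~\eqref{rank} to $A^{-1}\lambda$ and using $r\le1$, we obtain
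$$
\tfrac12\|\lambda\|^2\le\lambda^\top\Gamma(z)\lambda\le(1+\mu^2)\sum_{|I|\le2}(\lambda^\top g_I(z))^2 .
$$
The function $W(z,y)=(z-y)^\top\Gamma(y)^{-1}(z-y)$ is a gauge with a uniform constant. Finally, $V^r(x,p)=\|A^{-1}(x-p)\|^2$, so we can take $c=R_*^2/16$.

\emph{Case (B).} Let $X_I=r^{|I|}f_I$ for $|I|\le s$. If $|I|+|I'|\le s$, the Jacobi identity expresses $[X_I,X_{I'}]$ as an integer combination of these fields. Otherwise,
$$
[X_I,X_{I'}]=\sum_{|I''|\le s}r^{|I|+|I'|-|I''|}\big(f_{I''}^\top G_1^{-1}[f_I,f_{I'}]\big)X_{I''}.
$$
By~\eqref{rank} and (B), all derivatives of the coefficients are bounded uniformly in $r\le1$. For small $r_0$, Lemma~\ref{street} gives charts in which the $g_i$ are regular with a uniform constant, and $g_I=\Phi^*X_I$.

In such a chart the Riemannian metric is $(\sum_Ig_Ig_I^\top)^{-1}$. It is uniformly comparable to the Euclidean metric and has uniformly bounded derivatives. Hence, for $z,y$ in a smaller ball of fixed radius, shortest paths stay in the chart, and $W(z,y)$ is the squared norm of $\exp_y^{-1}z$. By the inverse function theorem, $W$ is smooth there with uniform bounds. By the Gauss lemma, its gradient in $z$ has Riemannian norm $2\sqrt W$. Take this smaller ball as $B_{R_*}$. Paths from $p$ that leave $\Phi(B_{R_*/2})$ have Riemannian length bounded below, which gives $c$.
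\end{proof}

The next lemma describes one slot in a chart. It puts no condition on the input near the target, where other levels act.

\begin{lemma}\label{slot}
Let the $g_i$ be $M$-regular and let $W$ be an $M$-gauge in $B_{R_1}$. Let $R_2<R_1$, $0<5\theta\le c$, and $\{z:W(z,0)\le c+5\theta\}\subset B_{R_2}$. Choose $\sigma>0$ small enough, then $N\in\mathbb N$ large enough, and then $\eta_1>0$ small enough, depending only on $M,R_1,R_2,c,\theta$ and the preceding choices. Let $\phi_\tau$ be the flow of $\sigma\sum_iv_i(\tau)g_i$.

Suppose that $y:[0,N]\to B_{\eta_1}$ is measurable, $\xi'=\sum_iu_ig_i(\xi)$, $W(\xi(0),0)\le c$, and
\begin{equation}\label{law}
u_i=\sigma v_i(\tau)-\sigma^{s^2}\beta(\tau)L_{g_i}\big[W(\phi_\tau^{-1}(\cdot),y(\tau))\big](\xi)
\end{equation}
for almost all $\tau$ with $2\theta\le W(\xi,y)\le c+3\theta$. Then $\xi$ does not leave $B_{R_2}$, $W(\xi,y)\le c+2\theta$ on $[0,N]$, and $W(\xi(N),y(N))\le5\theta$.
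\end{lemma}
\begin{proof}
The constants $C$ below do not depend on $\sigma,N,\eta_1$. For small $\sigma$, the maps $\phi_\tau^{\pm1}$ are defined in a fixed neighborhood of $\overline{B_{R_2}}$, move points by $O(\sigma)$, and have bounded Jacobians. This holds for all $\tau$, since $\phi_\tau$ is $1$-periodic. Up to the first exit of $\xi$ from $B_{R_2}$, put $z=\phi_\tau^{-1}(\xi)$ and
$$
\omega=W(z,0),\quad \hat g_I(\tau,z)=\Big(\frac{\partial\phi_\tau}{\partial z}\Big)^{-1}g_I(\phi_\tau(z)),\quad\psi_i=\nabla_zW(z,0)^\top\hat g_i(\tau,z).
$$
For small $\sigma$ and $\eta_1$, the value $\omega$ differs from both $W(\xi,y)$ and $W(\xi,0)$ by at most $\theta$. So~\eqref{law} holds when $3\theta\le\omega\le c+2\theta$, and then
\begin{equation}\label{descent}
z'=-\sigma^{s^2}\beta\sum_i\big(\nabla_zW(z,y)^\top\hat g_i\big)\hat g_i,\qquad\omega'\le-\sigma^{s^2}\beta\|\psi\|^2+C\eta_1 .
\end{equation}
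We require $CN\eta_1\le\theta$. Then $\omega$ cannot increase by more than $\theta$ while it stays in $[3\theta,c+2\theta]$. Consequently,
\begin{equation}\label{mono}
\omega(\tau_2)\le\max\{\omega(\tau_1),3\theta\}+\theta\qquad\text{if }\tau_1\le\tau_2\text{ and }\omega(\tau_1)\le c .
\end{equation}
Taking $\tau_1=0$, we see that $W(\xi,0)$ and $W(\xi,y)$ do not exceed $c+2\theta$. In particular, $\xi$ never reaches the boundary of $B_{R_2}$.

Suppose that $\omega>3\theta$ on the whole of $[0,N]$. For fixed $z$ and $|I|\le s$, we have $\partial_\tau\hat g_I=\sigma\sum_jv_j\hat g_{jI}$. Iterating this identity and using the boundedness of the brackets of length $s+1$ gives
$$
\hat g_i(\tau,z)=\sum_{|w|\le s-1}\sigma^{|w|}S_w(\tau-l)\,g_{wi}(z)+O(\sigma^s),\qquad\tau\in[l,l+1],
$$
for every integer $l$. By~\eqref{descent}, $\|z(\tau)-z(l)\|\le C\sigma^{s^2}$ on this interval. Lemma~\ref{dist}, used in a ball slightly larger than $B_{R_2}$, shows that $g_{wi}(z(\tau))-g_{wi}(z(l))=O(\sigma^s)$. Thus, with $\lambda=\nabla_zW(z(l),0)$,
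$$
\psi_i(\tau)=\sum_{|w|\le s-1}\sigma^{|w|}S_w(\tau-l)\,\lambda^\top g_{wi}(z(l))+O(\sigma^s).
$$
The words $wi$ run through all words of length $1,\dots,s$. Therefore (D2) and the rank condition yield
$$
\Big(\int_l^{l+1}\beta\|\psi\|^2d\tau\Big)^{1/2}\ge C^{-1}\sigma^{s-1}\|\lambda\|-C\sigma^s .
$$
Since $\omega(l)>3\theta$, we have $\|\lambda\|\ge M^{-3/2}\sqrt{3\theta}$. For small $\sigma$, it follows that $\sigma^{s^2}\int_l^{l+1}\beta\|\psi\|^2d\tau\ge\Delta$, where $\Delta>0$ depends only on $\sigma$ and the data. Choose $N>c/\Delta$. Then~\eqref{descent} gives $\omega(N)\le c-N\Delta+\theta<\theta$, a contradiction.

Hence $\omega(\tau_1)\le3\theta$ for some $\tau_1$. By~\eqref{mono}, $\omega(N)\le4\theta$, and so $W(\xi(N),y(N))\le5\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\emph{Step 1: choice of parameters.} Take $r_0$ and $c$ from Lemma~\ref{charts}, and fix $R'\in(\delta_1,R)$. To each $p\in D_R$ and each level $k$ we attach a chart and an inner ball. For $k\ge1$, these are the chart of Lemma~\ref{charts} with $r=r_k$ and the ball $B_{R_*/2}$. For $k=0$, they are the map $\Phi(z)=p+z$ on $B_R$ and the ball $B_{R'}$. In all these charts the fields $r_kf_i$ are regular and $V_k$ is a gauge, with a constant independent of $k$ and $p$. Fix $\bar c\in(c,2c]$ so close to $c$ that $\{V_k(\cdot,p)\le\bar c\}$ lies in the image of the inner ball for $k=0$ too.

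A trajectory of length $\ell$ starting at $p$ has Euclidean length at most $C\ell/r_k$ in the chart, as long as it stays there. Hence every point $x$ with sufficiently small $d(x,p)/r_k$ lies in the image of the inner ball, and $\|z\|\le Cd(\Phi(z),p)/r_k$ in that ball. Together with Lemma~\ref{dist}, this gives a constant $C_0$ such that
\begin{equation}\label{compare}
C_0^{-1}V_k(x,p)^{1/2}\le d(x,p)/r_k\le C_0V_k(x,p)^{1/(2s)}
\end{equation}
whenever $V_k(x,p)\le\bar c$ or $d(x,p)\le r_k/C_0$. We now choose, in this order:
\begin{itemize}
\item $a>0$ such that $d(x,p)\le ar_k$ implies $V_k(x,p)\le c$ and $\|x-p\|\le\delta$, for all $k\ge0$;
\item $b>\max\{2a,\,C_0\bar c^{\,1/(2s)}\}$ and an integer $Q\ge8b/a$;
\item $\theta>0$ with $5\theta\le\bar c-c$ and $C_0(5\theta)^{1/(2s)}\le a/Q$;
\item an integer $J\ge1$ with $bQ^{-J}<\sqrt\theta/C_0$;
\item $\sigma,N,\eta_1$ for which Lemma~\ref{slot} holds in both types of charts;
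\item $\eta\in(0,a/8]$ such that $d(p',p)\le\eta r_k$ implies $p'\in\Phi(B_{\eta_1})$ and $\|p'-p\|\le\delta_1-\delta$, for all $k\ge0$.
\end{itemize}
By~\eqref{compare},
\begin{equation}\label{shell}
\theta\le V_k(x,p)\le\bar c\quad\Longrightarrow\quad br_{k+J}<d(x,p)<br_k .
\end{equation}
In particular, $h_k$ vanishes outside the shell on the right-hand side.

\emph{Step 2: proof of part 1).} The shells of levels $j$ and $k$ are disjoint if $|j-k|\ge J$. Now let $k-J\le j\le k$. Then $P_j$ is a multiple of $P_k$, and $r_j\le P_k$. This has the following consequence.
\begin{itemize}
\item[(S)] For $t'\in P_k\Z$, the only slot of level $j$ that can meet $(t'-P_k,t')$ is $(t'-r_j,t'-r_{j+1})$. It is a slot exactly when $t'\in P_j\Z$.
\end{itemize}
So the slots of distinct levels that differ by at most $J$ are disjoint. Hence at most one $h_k$ is nonzero at any point $(t,x,p)$.

Writing~\eqref{hk} in the chart centered at $p$ shows that $h_k$ is well defined and that $\|h_k\|\le K$ for a constant $K$ independent of $k$. We use this $K$ in~\eqref{h} and put $P=KP_0$. Where they are used, $V_k$ and $\phi_{k,\tau}^{-1}$ are $C^2$ in all variables ($C^\infty$ in case (B)). Since $v$ and $\beta$ vanish near the integers, $h_k$ is $C^1$ (respectively $C^\infty$) everywhere. By~\eqref{shell}, the sum is locally finite on $\{x\ne p\}$, and $h^l=h$ where $d(x,p)\ge br_{l+1}$. This proves part 1).

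The time change $t\mapsto Ut/K$ reduces part 2) to the case $U=K$, in which~\eqref{loop} reads $u=\sum_kh_k(t,x,\gamma(t))$. We assume $U=K$ from now on.

\emph{Step 3: existence.} Replace $h$ by $h^l$. The closed-loop equation then satisfies the Carath\'eodory conditions and has a bounded right-hand side. Every $h_k$ vanishes for $\|x-p\|\ge R'$; for $k\ge1$ this follows from $br_1\le ar_0$. So a trajectory $x^l$ starting at $x^0$ cannot leave the closure of $\bigcup_tB_{R'}(\gamma(t))$, which is contained in $D$. It is therefore defined on $\R^+$.

Along a subsequence, $x^l$ converges locally uniformly to some $x$, and the inputs $u^l$ converge weakly-$*$ to some $u$ with $\|u\|\le K$. The pair $(x,u)$ satisfies~\eqref{Sigma}. At each $t$ with $x(t)\ne\gamma(t)$, we have $u^l(t)\to\sum_kh_k(t,x(t),\gamma(t))$. Thus $x$ is a solution, and hence a $\zeta$-solution.

\emph{Step 4: motion during a slot.} Put
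$$
\kappa=\frac{\eta}{2KQ^J},\qquad\eta'=\min\{\eta/2,\;bQ^{-J}\},\qquad E_0=\eta'r_1 .
$$
Let $x$ be any $\zeta$-solution. Call the level $k$ \emph{resolved} if $E\le\eta'r_k$. Levels $0$ and $1$ are resolved, and so is every level with a smaller index than a resolved one. For a resolved level $k$,
\begin{equation}\label{osc}
\zeta\le br_{k+J},\qquad d(\gamma(t),\gamma(t'))\le\eta r_k\quad\text{if }|t-t'|\le P_k .
\end{equation}

Let $(t_0,t_1)$ be a slot of a resolved level $k$, and suppose that $V_k(x(t_0),\gamma(t_0))\le c$. This holds, in particular, if $e(t_0)\le ar_k$. We claim that
\begin{equation}\label{active}
e(t)\le br_k\ \text{ on }[t_0,t_1],\qquad e(t_1)\le ar_{k+1}.
\end{equation}
Indeed, whenever $2\theta\le V_k(x,\gamma)\le c+3\theta$, the pair $(x,\gamma)$ lies in the shell of level $k$. Then $e>\zeta$, and all $h_j$ with $j\ne k$ vanish by Step~2. So $u=h_k$ and $\chi(V_k)=1$. In the fast time and in the chart centered at $\gamma(t_0)$, this is the law~\eqref{law}. By~\eqref{osc}, the reference stays in $B_{\eta_1}$ in this chart. Lemma~\ref{slot} and~\eqref{compare} now give~\eqref{active}.

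\emph{Step 5: motion between slots.} Let $k$ be resolved. Let $[t_0,t_1]$ have length at most $P_k$ and meet no slot of a level $j$ with $k-J\le j\le k$. We claim that $e(t_0)\le ar_k/2$ implies
\begin{equation}\label{idle}
e(t)\le\max\{e(t_0),\,ar_k/4\}+ar_k/8\quad\text{on }[t_0,t_1].
\end{equation}
By~\eqref{shell} and~\eqref{osc}, $u=0$ for almost all $t\in[t_0,t_1]$ with $br_{k+1}<e(t)\le br_k$. The function $\bar e(t)=d(x(t),\gamma(t_0))$ is continuous, and $|\bar e-e|\le ar_k/8$. Since $br_{k+1}\le ar_k/8$ and $b>2a$, the state is at rest while $ar_k/4<\bar e<ar_k$. Hence $\bar e\le\max\{e(t_0),ar_k/4\}$, which proves~\eqref{idle}.

\emph{Step 6: one period.} Let $k+1$ be resolved, let $t_0\in P_k\Z$ be nonnegative, and put $t'=t_0+P_k$. We claim that
\begin{equation}\label{period}
e(t)\le bP_k\ \text{ on }[t_0,t'],\qquad e(t')\le ar_{k+1}/2
\end{equation}
in each of the following two cases.

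Case 1) $e(t_0)\le ar_k/2$. Let $j_0$ be the least $j\ge\max\{0,k-J\}$ with $t'\in P_j\Z$. Then $j_0\le k$. By (S), Step~5 applies on $[t_0,t'-r_{j_0}]$ and gives $e\le ar_k\le ar_{j_0}$ there. The intervals $(t'-r_j,t'-r_{j+1})$, $j=j_0,\dots,k+1$, are adjacent slots of resolved levels. Applying~\eqref{active} to them in turn, we get $e\le br_{j_0}\le bP_k$ on all of them, and
$$
e(t'-r_{k+2})\le ar_{k+2}\le ar_{k+1}/4 .
$$
By (S) for the level $k+1$, Step~5 applies with this level on $[t'-r_{k+2},t']$. It gives $e\le3ar_{k+1}/8$ there, and~\eqref{period} follows.

Case 2) $k=0$ and $\|x(t_0)-\gamma(t_0)\|\le\delta$. The interval $[t_0,t'-r_0]$ meets no slot of level $0$. On this interval, $\|x(t)-\gamma(t_0)\|>\delta$ implies $e(t)>7ar_0/8>br_1$, so the state is then at rest. Therefore $\|x(t)-\gamma(t_0)\|\le\delta$ and $\|x(t)-\gamma(t)\|\le\delta_1$ on the whole interval. This gives $V_0\le c$ and, by~\eqref{compare}, $e\le br_0$. From the time $t'-r_0$ on, we argue as in Case~1 with $j_0=0$.

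\emph{Step 7: conclusion.} Applying Case~2 repeatedly gives $e\le ar_1/2$, and hence $\|x-\gamma\|\le\delta$, at all positive multiples of $P_0$. This is the last assertion of the theorem.

Now fix $k$ such that $k+1$ is resolved. Let $k_0$ be the largest $j\in\{1,\dots,k\}$ with $e(0)\le ar_j/2$, and let $k_0=0$ if there is none. Starting at $t=0$, apply~\eqref{period} once for each of the levels $k_0,\dots,k-1$, and then indefinitely for the level $k$. This is possible because $P_j\Z\subset P_{j+1}\Z$. We obtain
$$
e(t)\le bP_{k_0}\ \text{ for }t\ge0,\qquad e(t)\le bP_k\ \text{ for }t\ge T:=\sum_{j=k_0}^{k-1}P_j .
$$
If $k_0=k$, then $T=0$. If $k_0<k$, then $e(0)>ar_{k_0+1}/2$, so that $T\le2P_{k_0}\le Ce(0)$. In both cases,
$$
e(t)\le C(e(0)+r_k)\ \text{ for }t\ge0,\qquad e(t)\le Cr_k\ \text{ for }t\ge Ce(0),
$$
with $C$ independent of $k$. If $E>0$, take the largest $k$ for which $k+1$ is resolved; then $r_k<Q^2E/\eta'$. If $E=0$, all levels are resolved, and we let $k\to\infty$. This proves~\eqref{est} and completes the proof of Theorem~\ref{main}.\hfill$\square$

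\end{document}
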